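# THE STATISTICAL LIMIT OF DIVERSITY COLLAPSE IN REASONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finetuned reasoning models are confidently wrong on some test questions, and repeated sampling does not fix those errors. We determine how much of this collapse any training method could avoid. To every learnable class of reasoners we attach an integer $C$, its *collapse dimension*. With $n$ training examples and a large fixed number $k$ of rollouts, the minimax Pass@k error is asymptotically between $C/(en)$ and $C/n$, and neither constant can be improved. A finite-scale version of $C$ describes the best Pass@k curve compatible with optimal Pass@1. The results allow infinitely many answers and supervision by reasoning traces. Interpolating an accurate model with a suitable hedging model attains the upper bound at an arbitrarily small cost in Pass@1. A second integer $W\le C$ governs oracle top-k decoding. For linear classifiers in dimension $d$ we have $C=\Theta(d)$ and $W=0$, and we determine the whole frontier of achievable Pass@k curves up to a constant factor.

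## 1 INTRODUCTION

Sampling many solutions and verifying them helps only if the correct answer has appreciable probability. Finetuning often destroys this property, so that Pass@k falls while Pass@1 rises (Cobbe et al., 2021). *Assessing Diversity Collapse in Reasoning* (Anonymous) traces the fall to a bimodal distribution of per-question success probabilities. It also reports that reinforcement learning (RL) does not repair the damage from supervised finetuning (SFT), that an answer-level oracle far outperforms ordinary sampling, and that interpolating checkpoints helps. Dang et al. (2025) go on to ask whether Pass@1 and Pass@k can be improved together. The theory in both papers concerns particular update rules. It leaves open whether a better algorithm could remove the confident errors.

We answer this question in the realizable minimax setting, for every learnable class. First, we identify the obstruction: exceptions whose location or answer cannot be guessed even when all other exceptions are known. Second, we prove that this obstruction forces every accurate learner to be confidently wrong on a definite mass of questions. Third, we compute the Pass@k frontier for linear classifiers and characterize the gap to oracle decoding. Finally, we prove that there is no other obstruction, by constructing a model whose interpolation with any accurate model matches the lower bound. Appendix A discusses earlier work.

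## 2 HIDDEN EXCEPTIONS AND PASS@K

Let $\mathcal X$ be a countable set of questions and $\mathcal R$ a countable set of traces. Each trace $t$ has a final answer $\bar t$. A class $\mathcal H$ consists of maps $h:\mathcal X\to\mathcal R$, and $\bar h(x)$ denotes the answer of $h(x)$. *Answer-only supervision* is the case $\bar t=t$.

A *learner* receives $n$ pairs $(x_i,h(x_i))$, where $h\in\mathcal H$ and the $x_i$ are i.i.d. from a distribution $P$. It may be randomized, and it outputs distributions $\pi(\cdot\mid x)$ over final answers. This covers any combination of SFT, verifier-based RL on the training questions and checkpoint merging, followed by any decoding rule with independent rollouts.

For a test question $x\sim P$, let $\rho_x=\pi(\bar h(x)\mid x)$ be the ground truth confidence. Define

$$\mathrm{Fail}_k(n)=\sup_{P,h}\mathbb E\,(1-\rho_x)^k,\qquad \mathrm{Coll}_\delta(n)=\sup_{P,h}\Pr(\rho_x<\delta),$$

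averaging over both training and testing. The first quantity is one minus the worst-case Pass@k. The second is the mass of the lower mode in the histogram of $\rho_x$.

We assume throughout that traces are learnable. That is, for some integer $d\ge1$ and all $n$, a *base learner* returns $g:\mathcal X\to\mathcal R$ with $\Pr(g(x)\ne h(x))\le d/n$. Every PAC learnable class has this property, for any $d\ge 1$ that is at least its Daniely–Shalev-Shwartz (DS) dimension (Daniely & Shalev-Shwartz, 2014; Pabbaraju, 2026).

**Definition 2.1 (Collapse Dimension).** A *pattern* of depth $c$ and width $N\ge2$ consists of disjoint finite *blocks* $B_1,\dots,B_c\subset\mathcal X$, an *anchor* question $x_0$ outside them, *default* traces $g$ on all these questions, and a finitely supported random $h\in\mathcal H$, such that:

1. Always $h(x_0)=g(x_0)$. Each $B_j$ contains exactly one question $u_j$ with $h(u_j)\ne g(u_j)$, and there $\bar h(u_j)\ne\bar g(u_j)$.
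2. Given the traces of $h$ on all other blocks, no value of the *exception* $z_j=(u_j,\bar h(u_j))$ has conditional probability above $1/N$.

Let $C_N(n)$ be the largest depth of a width-$N$ pattern whose blocks contain at most $n$ questions in total, or $0$ if there is none. The *collapse dimension* $C$ is the supremum of the depths that occur at every width, or $0$ if there is none. Define $W$ in the same way using only *thin* patterns, whose blocks are single questions.

Dropping a block from a pattern leaves a pattern, and $C_N(n)$ is nonincreasing in $N$. In a thin pattern the learner knows which questions are doubtful, but has too many candidate answers. In a general pattern it may not even know which questions are doubtful.

**Theorem 2.2 (Main Theorem).**

**(a) The floor.** Let $\mathrm{Fail}^*_k(n)$ be the infimum of $\mathrm{Fail}_k(n)$ over all learners. Then

$$\liminf_{n\to\infty}n\,\mathrm{Fail}^*_k(n)\ge \frac Ce\ \text{ for every }k,\qquad \lim_{k\to\infty}\limsup_{n\to\infty}n\,\mathrm{Fail}^*_k(n)\le C .$$

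For every value of $C$, each bound is attained by some class.

**(b) The scaling curve.** Let $\mathrm{Fail}^\dagger_k(n)$ be the infimum over learners with $\mathrm{Fail}_1(n)\le(d+1)/n$. There is an integer $K$, depending only on $d$, such that for all $n\ge16d$ and $k\ge2K$,

$$\frac{C_{Kk}(n)}{20n}\le \mathrm{Fail}^\dagger_k(n)\le\frac{C_{\lfloor k/K\rfloor}(n)+1}{n}.$$

Under answer-only supervision, $K$ is polynomial in $d$.

The proof is completed in Appendix D.4. Taking $k=1$ in (a) shows that $C\le ed$. Table 1 shows that the difficulty of Pass@1 does not determine $C$.

| Class | $d$ | $C$ | $W$ |
|---|---|---|---|
| Parities on $d$ bits | $d$ | $0$ | $0$ |
| Linear classifiers in dimension $d\ge3$ | $d$ | $\Theta(d)$ | $0$ |
| Binary labelings with at most $c$ ones | $c$ | $c$ | $0$ |
| Prefixes of $c$ unknown sequences | $c$ | $c$ | $c$ |

Table 1: Examples, verified in Appendix E.

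## 3 COLLAPSE UNDER ANY FINETUNING METHOD

The lower bounds in Theorem 2.2 come from questions on which the correct answer has almost no probability.

**Theorem 3.1 (Unavoidable Confident Errors).**

**(a)** If a learner has $\mathrm{Fail}_k(n)=O(1/n)$ for some fixed $k$, then $\liminf_n n\,\mathrm{Coll}_\delta(n)\ge C/e$ for every $\delta\in(0,1)$.

**(b)** If $\mathrm{Fail}_1(n)\le a/(n+1)$ for an integer $a\ge1$, then for every $k$,

$$\mathrm{Coll}_{1/(2k)}(n)\ge\frac{C_{400ak}(n)}{5(n+1)}.$$

The proof is in Appendix B. Part (a) applies even to a learner that optimizes Pass@k directly. Both parts hold when the learner is told $P$, so self-improvement on unlimited unlabeled questions does not avoid them.

When the obstruction is absent, sampling helps exponentially.

**Proposition 3.2.** If $C=0$, there are $N$ and a single learner with $\mathrm{Fail}_k(n)\le (N/n)(1-1/N)^k$ for all $n,k\ge1$.

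## 4 THE FRONTIER OF SFT AND RL FOR LINEAR CLASSIFIERS

Anonymous illustrates collapse with linear classifiers. For this class we can treat all budgets $k$ at once. We can also allow *adaptive* learners, which know $P$ and sequentially choose $n$ questions from its support to have answered. These include ordinary learners, as well as RL with any curriculum of $n$ prompts and unlimited verifier calls on them.

**Theorem 4.1 (Linear Frontier).** Let $\mathcal H=\{x\mapsto\mathbb 1[\langle w,x\rangle>0]\}$ on $\mathbb Q^d$, with $n\ge d\ge3$. Put

$$F_k(q)=q^k+\frac dn(1-q)^k.$$

For every adaptive learner there is one $q\in[0,1]$ such that $\mathrm{Fail}_k(n)\ge F_k(q)/160$ for all $k$. Conversely, for every $q$, flipping the base learner's answer with probability $q$ gives $\mathrm{Fail}_k(n)\le F_k(q)$ for all $k$.

The proof is in Appendix C. In the worst case, therefore, no method beats a deterministic model with uniform noise by more than a constant factor. Minimizing over $q$ gives, for $k\ge2$ and with absolute constants,

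$$\mathrm{Fail}^*_k(n)\asymp\frac dn\Big(1+(d/n)^{1/(k-1)}\Big)^{-(k-1)}.$$

As $n/d\to\infty$, sampling gains only a constant factor until $k$ reaches about $\ln(n/d)/\ln\ln(n/d)$.

## 5 THE GAP BETWEEN SAMPLING AND ORACLE DECODING

The oracle decoder returns the $k$ most likely answers under $\pi(\cdot\mid x)$. Let $\mathrm{Top}_k(n)$ be the worst-case probability that it misses the correct answer.

**Theorem 5.1 (Oracle Floor).** Every learner has $\mathrm{Top}_k(n)\ge W/(e(n+1))$ for all $k$ and all $n\ge W$. For each $\tau\in(0,1]$ there are $k_0$ and a learner with $\mathrm{Top}_k(n)\le(W+\tau)/n$ for all $k\ge k_0$ and $n\ge8d/\tau$.

The proof is in Appendices B and D.4. Under answer-only supervision this is essentially known from list learning (Pabbaraju, 2026). What is new is the comparison with Theorem 2.2. When $C>eW$, the oracle has an advantage that no training method and no token-level sampling rule can remove at a large fixed $k$.

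The reason is that the oracle can try a runner-up answer on every question at no cost. An independent sampler must give the runner-up real probability, and it pays for this on all the questions where its first answer was right.

## 6 MODEL INTERPOLATION

**Theorem 6.1 (Interpolation Attains the Floor).** For $\tau\in(0,1]$ there are $\lambda\in(0,1)$ and $K_0$, depending only on $d$ and $\tau$, with the following property. For all $n\ge8d/\tau$ and $N\ge2$ there is a *hedging* learner $\pi^0$ such that, for every learner $\pi^1$, the interpolation $\pi=\lambda\pi^0+(1-\lambda)\pi^1$ satisfies

$$\mathrm{Fail}^{\pi}_1(n)\le\mathrm{Fail}^{\pi^1}_1(n)+\frac\tau n,$$

$$\mathrm{Fail}^\pi_k(n)\le\frac{C_N(n)+\tau}{n}+e^{-(k-1)/(K_0N)}\,\mathrm{Fail}^\pi_1(n)\quad\text{for all }k .$$

Under answer-only supervision, $K_0$ is polynomial in $d/\tau$.

The proof is in Appendix D. Both models use the same $n$ examples, and $\pi^1$ may be completely collapsed. So any Pass@1 guarantee of order $1/n$ can be kept, up to $\tau/n$, while Pass@k falls to within a factor of about $e$ of its floor.

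One model can also serve all budgets. Mix the hedging learners for $N=2^i$, $i\ge1$, with weights $1/(i(i+1))$. The same proof gives the bound for all these $N$ simultaneously, with $K_0N$ replaced by $K_0N\,i(i+1)$.

## 7 CONCLUSION

The collapse dimension separates the confident errors that data force on a learner from those that a better algorithm could remove. Interpolation removes the latter at almost no cost in Pass@1. At a fixed budget, going below the resulting floor requires giving up independent rollouts.

These are worst-case results for a deterministic demonstrator in the class, and they do not measure the avoidable collapse on a given benchmark. Our interpolation mixes output distributions, and our hedging model is specially constructed and not computationally efficient. Whether averaging weights with an early SFT checkpoint achieves the same guarantee remains open, as does a polynomial bound on $K$ under trace supervision.

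## REFERENCES

Anonymous. Assessing diversity collapse in reasoning. Manuscript under double-blind review.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

M. Charikar and C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.

F. Chen, A. Raventós, N. Cheng, S. Ganguli, and S. Druckmann. Rethinking fine-tuning when scaling test-time compute: Limiting confidence improves mathematical reasoning. 2025.

K. Cobbe et al. Training verifiers to solve math word problems. arXiv:2110.14168, 2021.

X. Dang, C. Baek, K. Wen, Z. Kolter, and A. Raghunathan. Weight ensembling improves reasoning in language models. arXiv:2504.10478, 2025.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

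R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

P. Erdős and D. Kleitman. On coloring graphs to maximize the proportion of multicolored k-edges. *Journal of Combinatorial Theory*, 1968.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

Y. Jiang. Answer or abstain: The sample cost of a confidence threshold. arXiv:2611.40653, 2026.

N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. arXiv:2503.07932, 2025.

A. Kalai and S. Vempala. Calibrated language models must hallucinate. *STOC*, 2024.

Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.

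C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

S. Shelah. Strongly dependent theories. *Israel Journal of Mathematics*, 2014.

A. Sinha, S. Elango, and D. Liu. Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. arXiv:2601.21669, 2026.

M. Wortsman et al. Robust fine-tuning of zero-shot models. *CVPR*, 2022.

## A LITERATURE REVIEW

### A.1 Diversity Collapse and Pass@k

Anonymous, Dang et al. (2025) and Sinha et al. (2026) analyze collapse under policy gradients. Chen et al. (2025) connect poor Pass@k to the overconfidence caused by cross-entropy training. The interpolation remedy builds on Wortsman et al. (2022). These works study specified algorithms, whereas our lower bounds cover all algorithms. Kalai & Vempala (2024) prove a statistical inevitability result in a similar spirit, for hallucination by calibrated models.

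### A.2 Abstention, Lists and Traces

The closest work is Jiang (2026), which determines the minimax risk of learning with abstention for every binary class and confidence threshold, up to constant factors, through shattered panel systems. It extends the theory of error-free selective classification (El-Yaniv & Wiener, 2010). With two answers, hedging is close to abstaining, so our binary case overlaps with that work up to constants. With open-ended answers, a sampler must also produce the right alternative. We treat this problem for the Pass@k loss, allow traces, and obtain an integer invariant with optimal constants.

Multiclass and list learning are characterized by DS dimensions (Brukhim et al., 2022; Charikar & Pabbaraju, 2023; Pabbaraju, 2026). Lists correspond to oracle decoding, and Table 1 shows that list dimensions do not determine the sampling floor. Joshi et al. (2025) and Li (2026) study single-attempt accuracy under trace supervision.

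Our patterns combine the stars of Hanneke & Yang (2015) with the pseudo-cubes of Daniely & Shalev-Shwartz (2014), and they resemble the patterns that define dp-rank (Shelah, 2014). We borrow the heavy anchor point from Ehrenfeucht et al. (1989), leave-one-out analysis from Haussler et al. (1994), and random coloring from Erdős & Kleitman (1968).

## B LOWER BOUNDS

We extend each learner arbitrarily to samples that are inconsistent with $\mathcal H$.

**Lemma B.1 (Confident Errors on a Pattern).** Suppose $(n+1)\mathrm{Fail}_k(n)\le a$, where $a>0$. For all $\delta,\eta\in(0,1)$ and $N\ge2$,

$$\mathrm{Coll}_\delta(n)\ge\frac{C_N(n)}{n+1}\left(\frac1e-\eta-\frac{1+a/\eta}{\delta^kN}\right).$$

*Proof.* Take a pattern attaining $C_N(n)$ and draw the target $h$ from it. Let $P$ give mass $1/(n+1)$ to each question in the blocks and the remaining mass to the anchor. The training questions are independent of $h$. Hence the event $U_j$ that $u_j$ is not among them has probability $(1-\frac1{n+1})^n\ge1/e$.

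Let $\pi^{(j)}$ be the learner's output when its training traces in $B_j$ are replaced by the defaults. On $U_j$ this is its actual output. Set

$$Z_j=\{(x,y):x\in B_j,\ y\ne\bar g(x),\ \pi^{(j)}(y\mid x)\ge\delta\},\qquad s=(1+a/\eta)\delta^{-k}.$$

The set $Z_j$ depends only on the training questions, the learner's randomness and the traces on the other blocks. By condition 2 of Definition 2.1,

$$\Pr(z_j\in Z_j,\ |Z_j|\le s)\le s/N.$$

On $U_j$, a question $x\in B_j\setminus\{u_j\}$ that carries $i$ pairs of $Z_j$ has $(1-\rho_x)^k\ge(i\delta)^k\ge i\delta^k$. The question $u_j$ carries at most $1/\delta\le\delta^{-k}$ pairs. So on $U_j$,

$$\sum_{x\in B_j}(1-\rho_x)^k\ge\delta^k|Z_j|-1 .$$

The left side has expectation at most $a$. Markov's inequality gives $\Pr(U_j,\ |Z_j|>s)\le\eta$.

If $U_j$ holds and $z_j\notin Z_j$, then $\rho_{u_j}<\delta$. This has probability at least $1/e-\eta-s/N$. Multiply by the mass $1/(n+1)$ of $u_j$ and sum over $j$. The resulting bound holds on average over $h$, so it holds for some $h$. □

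*Proof of Theorem 3.1.* For (a), fix a finite $c\le C$. For each $N$ we have $C_N(n)\ge c$ once $n$ is large. In Lemma B.1 let $n\to\infty$, then $N\to\infty$, then $\eta\to0$. This argument also works along any subsequence on which $n\,\mathrm{Fail}_k(n)$ is bounded.

For (b), apply the lemma with exponent $1$, $\delta=1/(2k)$, $\eta=1/10$ and $N=400ak$. The bracket is at least $1/e-1/10-22/400>1/5$. □

*Proof of the lower bound in Theorem 5.1.* Use the same construction with a thin pattern of depth $W$ and width $N>k$. The question $u_j$ is now fixed, so $U_j$ is independent of $h$. On $U_j$, the $k$ answers returned at $u_j$ depend on $h$ only through the other blocks. They contain $\bar h(u_j)$ with conditional probability at most $k/N$. Thus $\mathrm{Top}_k(n)\ge W(1-k/N)/(e(n+1))$. Let $N\to\infty$. □

## C LINEAR CLASSIFICATION

*Proof of Theorem 4.1.* The class has VC dimension $d$, so there is a base learner with error at most $d/n$ (Haussler et al., 1994). After flipping, $(1-\rho_x)^k$ equals $q^k$ where that learner is right and $(1-q)^k$ where it is wrong. This gives the upper bound.

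**The hard instance.** Let $c=\lfloor(d-1)/2\rfloor\ge d/4$, $N=\lceil4n/c\rceil\le5n/c$ and $M=cN\ge4n$. Let $P$ be uniform on the points $(1,t,\dots,t^{2c})$, $1\le t\le M$, padded with zeros. For any set $U$ of at most $c$ integers, the polynomial $\frac12-\prod_{u\in U}(t-u)^2$ is positive at an integer $t$ exactly when $t\in U$. So $\mathcal H$ realizes every labeling of these points with at most $c$ ones.

Split the points into $c$ blocks of size $N$. Independently in each block, place no one with probability $1/2$, and otherwise place a single one uniformly at random.

**The posterior.** After training, call a point *open* if it was not queried and no one was observed in its block. Every unqueried point in an all-zero block is open. So the expected number of open points is at least $M/2-n\ge M/4$.

Given the learner's randomness, a transcript has likelihood one for the targets consistent with it and zero for the others. Consistency factorizes over blocks. An open point in a block with $\ell$ open points therefore has label one with posterior probability

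$$\frac{1/(2N)}{1/2+\ell/(2N)}=\frac1{N+\ell}\in\Big[\frac1{2N},\frac12\Big].$$

**Averaging.** Write $q_x=1-\pi(0\mid x)$. Then

$$\mathrm{Fail}_k(n)\ge\frac1M\,\mathbb E\sum_{x\text{ open}}\left[\frac{q_x^k}{2}+\frac{(1-q_x)^k}{2N}\right].$$

Let $q=\mathbb E\sum_{x\text{ open}}q_x\big/\mathbb E\sum_{x\text{ open}}1$, which does not depend on $k$. By Jensen's inequality,

$$\mathrm{Fail}_k(n)\ge \frac{q^k}8+\frac{(1-q)^k}{8N}\ge \frac{F_k(q)}{160}.\qquad\square$$

## D HEDGING THEORY

**Overview.** A base learner trained on a small part of the data leaves only a bounded number of exceptions on the rest. We show that a short list, computed from the other exceptions, anticipates all but $c$ of them, unless the class contains a pattern of depth $c+1$. The list is short *in total over all questions*, which is what preserves Pass@1.

### D.1 Setting and Notation

Fix $g:\mathcal X\to\mathcal R$, an anchor $x_0$, a finite set $S\subset\mathcal X\setminus\{x_0\}$, and integers $c\ge0$, $r\ge1$, $N\ge2$. Define

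$$v(h)=\{(u,h(u)):u\in S,\ h(u)\ne g(u)\},$$

$$V=\{v(h):h\in\mathcal H,\ h(x_0)=g(x_0),\ |v(h)|\le r\}.$$

For $w=(u,t)$ write $z(w)=(u,\bar t)$, and call $w$ *decisive* if $\bar t\ne\bar g(u)$.

A *hedging rule* $\Phi$ maps each finite set $E$ of question–trace pairs to a set of question–answer pairs. It is *$c$-valid* if every $v\in V$ has at most $c$ decisive elements $w$ with $z(w)\notin\Phi(v\setminus\{w\})$.

Validity and the size bounds below are conjunctions of constraints that each involve finitely many of the indicators $\mathbb 1[z\in\Phi(E)]$. By compactness of products of $\{0,1\}$, it suffices to construct $\Phi$ for each finite subfamily of $V$. We therefore take $V$ to be finite in both proofs.

### D.2 Existence of Short Hedging Rules

**Lemma D.1 (Hedging).** Let $b=4(c+1)r^2(c+2)^rN$.

1. If no pattern of depth $c+1$ and width $N$ has its blocks in $S$, there is a $c$-valid rule with $|\Phi(E)|\le b$ for all $E$.
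2. If no such thin pattern exists, there is a $c$-valid rule in which each $\Phi(E)$ has at most $b$ pairs on each question.

*Proof.* For a decisive $w=(u,t)\in v$, define its *cell* $\sigma(v,w)$ to be $v\setminus\{w\}$ in case 1, and $(v\setminus\{w\},u)$ in case 2. In both cases we must choose at most $b$ pairs per cell. Put $b_0=b/(2c+2)=2r^2(c+2)^rN$.

**Step 1: a game.** Consider weights $a(\sigma,z)\in[0,1]$ with $\sum_za(\sigma,z)\le b_0$ for each cell, and the loss

$$L(a,v)=\sum_{w\in v\text{ decisive}}\big(1-a(\sigma(v,w),z(w))\big).$$

Suppose some $a$ has $L(a,v)\le c+\frac12$ for all $v$. In each cell choose the pairs of weight at least $1/(2c+2)$. There are at most $b$ of them. If some $v$ had $c+1$ unchosen decisive elements, its loss would exceed $(c+1)(1-\frac1{2c+2})=c+\frac12$. So this rule is $c$-valid.

Otherwise, the minimax theorem gives a distribution $\mu$ on $V$ with $\mathbb E_\mu L(a,v)>c+\frac12$ for every $a$. We construct a forbidden pattern from $\mu$.

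**Step 2: rare exceptions.** Let $\mu(\sigma,z)$ be the probability that $v$ has a decisive element $w$ with cell $\sigma$ and $z(w)=z$. Let $M(\sigma)=\sum_z\mu(\sigma,z)$, so that $\sum_\sigma M(\sigma)\le r$.

Take $a$ to be the indicator of the $b_0$ heaviest pairs in each cell, and call the decisive elements that it omits *rare*. The cell and pair of a rare element satisfy

$$\mu(\sigma,z)\le M(\sigma)/b_0.\tag{1}$$

The number of rare elements of $v$ is at most $r$ and has mean above $c+\frac12$. So it is at least $c+1$ with probability greater than $1/(2r)$.

**Step 3: blocks.** Color the questions of $S$ independently and uniformly with $0,1,\dots,c+1$, and give each pair the color of its question. Call $v$ *good* if it has exactly one element $w_j(v)$ of each color $j\ge1$, and all of these are rare. A set with at least $c+1$ rare elements is good with probability at least $(c+2)^{-r}$. Fix a coloring for which the family $G$ of good sets satisfies

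$$\mu(G)>\frac{(c+2)^{-r}}{2r}=\frac{Nr}{b_0}.$$

**Step 4: pruning.** For each $j\ge1$, partition $G$ into *$j$-lines* according to the cell $\sigma(v,w_j(v))$. Such a cell determines $j$ as its missing color, so each cell belongs to at most one line.

While some line with cell $\sigma$ has remaining mass in $(0,NM(\sigma)/b_0)$, delete its members from $G$. Each line is deleted at most once. The total mass deleted is at most $Nr/b_0$, so a family $G^*$ of positive mass remains. By (1), within each surviving $j$-line every value of $z(w_j(v))$ has conditional probability at most $1/N$.

Take the color classes $1,\dots,c+1$ as blocks. Draw $v$ from $\mu$ conditioned on $G^*$, and let $h$ be a hypothesis witnessing $v\in V$. Condition 1 of Definition 2.1 holds because $v$ is good. The $j$-line of $v$ determines the traces on all other blocks, so averaging over lines gives condition 2. This is a contradiction in case 1.

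In case 2, all members of a line use the same set of questions. Conditioning on one such set of positive probability therefore keeps or discards whole lines. Each $u_j$ is then constant, and shrinking $B_j$ to $\{u_j\}$ gives a thin pattern. This is again a contradiction. □

For polynomial constants we use the following form of Theorem 1 of Pabbaraju (2026). Let $A$ be a finite subset of a finite product of sets. A *line* of $A$ is a maximal subset whose members agree outside one specified coordinate. If

$$\sum_{\text{lines }\ell}(|\ell|-N)_+>c|A|,$$

where the sum runs over all directions, then the projection of $A$ onto some $c+1$ coordinates contains a nonempty set all of whose lines have more than $N$ members.

**Lemma D.2 (Polynomial Size).** Under answer-only supervision, part 1 of Lemma D.1 holds with $b=2r^3N$.

*Proof.* Now every element is decisive and $z(w)=w$. Start with $F=V$. Call $w\in v$ *crowded* if more than $b$ members of $F$ extend $v\setminus\{w\}$ by one element.

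While some $v\in F$ has at most $c$ crowded elements, add each of its other elements $w$ to $\Phi(v\setminus\{w\})$ and remove $v$ from $F$. When $\Phi(E)$ first receives an element, at most $b$ extensions of $E$ remain. Hence $|\Phi(E)|\le b$. If $F$ becomes empty, $\Phi$ is $c$-valid.

Otherwise every remaining $v$ has at least $c+1$ crowded elements, and at most $r|F|/b$ sets $E$ have more than $b$ extensions. Color $S$ randomly with $r^2$ colors. Each $v$ has a repeated color with probability below $1/2$. Fix a coloring for which the family $G\subseteq F$ of sets without repeated colors has $|G|>|F|/2$.

Split $G$ into families $G_J$ according to the set $J$ of colors used. Each $G_J$ lies in a product indexed by $J$, and a line is determined by a set $E$ and a color. The crowded elements give at least $(c+1)|G|$ incidences with at most $r^3|F|/b$ lines. Summing over the lines of all the $G_J$,

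$$\sum_\ell(|\ell|-N)_+\ge(c+1)|G|-Nr^3|F|/b>c|G|.$$

The cited theorem therefore applies to some $G_J$. The uniform distribution on the resulting set, lifted to $\mathcal H$, is a pattern of depth $c+1$ and width $N$ whose blocks are color classes. This is a contradiction. □

### D.3 The Hedging Learner

**Lemma D.3.** Let $\tau\in(0,1]$, $n\ge8d/\tau$, $N\ge 2$ and $\beta=16d^2/\tau$. There are an integer $b\le K_1N$, with $K_1$ depending only on $d$ and $\tau$, and a learner $\pi^0$ such that

$$\mathrm{Coll}_{1/(b+1)}(n)\le\frac{C_N(n)+\tau}n,\qquad \mathrm{Fail}_1(n)\le\frac{3\beta}n .$$

Under answer-only supervision, $K_1$ is polynomial in $d/\tau$.

*Proof.* Put $c=C_N(n)$. If $c>d$, the base learner suffices, so assume $c\le d$. Set

$$\alpha=\frac{\tau}{8d},\qquad n_1=\lfloor\alpha n\rfloor\ge\frac{\alpha n}2,\qquad m=n-2n_1\ge(1-2\alpha)n,\qquad r=\lceil2\beta^2/\tau\rceil .$$

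Let $b$ be given by Lemma D.1, or by Lemma D.2 under answer-only supervision.

**Construction.** Use the first example as the anchor $x_0$. Train base predictors $g$ and $g'$ on two disjoint batches of $n_1$ further examples, and reset $g(x_0)$ to its observed trace. Each predictor has expected error at most $d/n_1\le\beta/n$. Let $T$ consist of the remaining $m-1$ examples, and let $E$ be the set of pairs in $T$ that disagree with $g$.

Given a question $x$, let $S$ consist of $x$ and the questions of $T$, with $x_0$ removed. Since $|S|\le n$, there is a $c$-valid rule $\Phi$ of size at most $b$. Choose it as a fixed function of $x_0$, $S$ and the values of $g$ on them. Define $\pi^0(\cdot\mid x)$ by the first case that applies:

1. If $x=x_0$ or $x$ occurs in $T$, return its observed answer.
2. If $|E|\ge r$, return $\bar g'(x)$.
3. Give probability $1/(b+1)$ to each $y\ne\bar g(x)$ with $(x,y)\in\Phi(E)$, and the remainder to $\bar g(x)$.

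Every answer in the support has probability at least $1/(b+1)$. Say that the learner *misses* if $\bar h(x)$ is outside the support.

**Misses.** Case 1 never misses. By Markov's inequality, $\Pr(|E|\ge r)\le\beta/r$. This event is independent of $(g',x)$, so case 2 contributes at most $\beta^2/(rn)\le\tau/(2n)$.

For case 3, condition on the anchor, on $g$, and on the multiset of the $m$ questions formed by $T$ and $x$. This fixes $S$, $\Phi$ and $v=v(h)$, and the test question is a uniformly random member of the multiset.

A miss in case 3 means that $x$ occurs only once, that $w=(x,h(x))$ is decisive, that $v=E\cup\{w\}$ belongs to $V$, and that $z(w)\notin\Phi(v\setminus\{w\})$. By validity, this holds for at most $c$ of the $m$ members. So case 3 contributes at most

$$\frac cm\le\frac{c(1+4\alpha)}n\le\frac{c+\tau/2}n .$$

**Pass@1.** The event that $g(x)\ne h(x)$ or $g'(x)\ne h(x)$ has probability at most $2\beta/n$. Outside it, only case 3 loses any probability, and there $E=v$.

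Under the same conditioning, the questions to which this applies are distinct. The probability lost, summed over them, is at most $|\Phi(v)|/(b+1)<1$. Hence $\mathrm{Fail}_1(n)\le2\beta/n+1/m\le3\beta/n$. □

### D.4 Main Theorems

*Proof of Theorem 6.1.* Take $\pi^0$ from Lemma D.3 and $\lambda=\tau/(3\beta)$. The Pass@1 bound follows by linearity. Put $K_0=(K_1+1)/\lambda$. Outside an event of probability at most $(C_N(n)+\tau)/n$, the interpolated model has $\rho_x\ge\lambda/(b+1)\ge1/(K_0N)$. In that case

$$(1-\rho_x)^k\le e^{-(k-1)/(K_0N)}(1-\rho_x).$$

Take expectations. □

*Proof of the upper bound in Theorem 5.1.* Choose $N$ for which no thin pattern of depth $W+1$ and width $N$ exists. Run the construction of Lemma D.3 with $c=W$, using part 2 of Lemma D.1. Case 3 is still well defined, and the analysis of misses is unchanged. The model is supported on at most $b+1$ answers at each question, so take $k_0=b+1$. □

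*Proof of Theorem 2.2.* **(a)** Fix a learner and $k$. If $\liminf_n n\,\mathrm{Fail}_k(n)$ is finite, apply Theorem 3.1(a) along a subsequence attaining it. Use $\mathrm{Fail}_k\ge(1-\delta)^k\mathrm{Coll}_\delta$ and let $\delta\to0$. Applied to a learner within $1/n^2$ of optimal at each $n$, this gives the lower bound. It also shows that $C\le ed$.

Since $C$ is finite, there is an $N$ with $C_N(n)\le C$ for all $n$. Apply Theorem 6.1 with the base learner as $\pi^1$. Let $n\to\infty$, then $k\to\infty$, then $\tau\to0$. Sharpness is proved in Appendix E.

**(b)** Theorem 3.1(b) applies with $a=2(d+1)$. Since $(1-\frac1{2k})^k\ge\frac12$ and $n+1\le2n$, the lower bound holds for every $K\ge800(d+1)$.

For the upper bound, apply Theorem 6.1 to the base learner with $\tau=1/2$ and $N=\lfloor k/K\rfloor$. Then $\mathrm{Fail}_1(n)\le(d+1)/n$. If also $K\ge2K_0\ln(2d+2)$, the exponential term is at most $1/(2n)$. □

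*Proof of Proposition 3.2.* Choose $N$ with no pattern of depth one and width $N$. Let $\pi(\cdot\mid x)$ be uniform over the answers given at $x$ by hypotheses consistent with the training traces.

Condition on the first question $x_0$ and on the multiset formed by the other $n-1$ training questions and the test question. Consider the pairs $(x,y)$ such that the wrong answer $y$ is in the support when $x$ is held out. Each pair is witnessed by a hypothesis that agrees with the target $h$ on all these questions except $x$.

The uniform distribution on witnesses for $N$ distinct pairs would be a pattern of depth one and width $N$, with default $h$ and anchor $x_0$. So there are fewer than $N$ such pairs. Therefore $\rho_x\ge1/N$ always, and $\Pr(\rho_x<1)\le N/n$. □

## E EXAMPLES AND SHARPNESS

All four examples use answer-only supervision. The three binary classes have $W=0$, because a thin pattern of width $N$ needs at least $N$ non-default answers at one question. For them, $d$ can be taken to be the VC dimension.

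**Parities.** A binary pattern of depth one and width $N$ contains restrictions $g+e_u$ for at least $N$ different questions $u$, where $e_u$ is the indicator of $u$. Their differences span a space of dimension at least $N-1$ over $\mathbb F_2$. For parities on $d$ bits this forces $N\le d+1$, so $C=0$.

**Sparse labelings attain $C/e$.** Let $\mathcal H$ consist of the binary labelings of $\mathbb N$ with at most $c$ ones. Independent uniform ones in $c$ blocks of size $N$ form a pattern, so $C\ge c$.

The learner that memorizes its sample and otherwise answers zero has $\mathrm{Fail}_k(n)\le c\max_pp(1-p)^n\le c/(en)$. The lower bound in Theorem 2.2(a) then gives $C=c$ and $n\,\mathrm{Fail}_k^*(n)\to C/e$ for every $k$.

**Linear classifiers.** The embedding in Appendix C and the preceding example give $\lfloor(d-1)/2\rfloor\le C\le ed$.

**Prefixes attain $C$.** Let $\mathcal X=\{1,\dots,c\}\times\{1,2,\dots\}$. A hypothesis is given by $c$ infinite integer sequences, and its answer at $(i,t)$ is the length-$t$ prefix of sequence $i$. Among $n+1$ questions, at most $c$ have answers not determined by the others, so we may take $d=c$.

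Fix all first entries to be zero and draw the second entries independently and uniformly from $\{1,\dots,N\}$. The blocks $\{(i,2)\}$, with default $(0,0)$ and anchor $(1,1)$, form a thin pattern. So $W\ge c$.

Given $c+1$ blocks, mark for each sequence its deepest question in their union. Some block is unmarked, and its answers are determined by the other blocks. Hence no pattern has depth $c+1$, and $W=C=c$.

Finally, let $P$ be uniform on $\{1,\dots,c\}\times\{1,\dots,M\}$, and draw all entries independently and uniformly from $\{1,\dots,M\}$. As $M\to\infty$, the probability that the test question is strictly deeper than every training question on its sequence tends to

$$\mathbb E\,\frac1{1+\mathrm{Bin}(n,1/c)}=\frac c{n+1}\Big(1-(1-1/c)^{n+1}\Big).$$

On that event, $k$ rollouts succeed with probability at most $k/M$. So the displayed quantity is a lower bound on $\mathrm{Fail}^*_k(n)$. Together with $\mathrm{Fail}^*_k(n)\le c/n$, this gives $n\,\mathrm{Fail}^*_k(n)\to C$ for every $k$. □
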